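# How Many Bits of the Previous Step Does a Sequential Causal Imitator Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden road condition that affects both the state and the reward can defeat an imitator that sees only the current state. In the driving template MDPUC-HD, Ruan and Di (2022) repair this by also conditioning on the previous state and action. That covariate set is minimal as a set of variables, but the cost of storing it grows with the state and action spaces. This paper determines how many bits are needed when a loss of $\varepsilon$ in normalized return is tolerated. The worst-case answer is $h/\varepsilon\pm O(\log((1+h)/\varepsilon))$, where $h$ is the conditional entropy of the next state in the demonstrations. There is no further dependence on the horizon, the confounder, the expert's memory, or the numbers of states and actions. The upper bound is attained by a randomly drawn policy that keeps a hash of the previous step and is trained without the reward. The lower bound holds for every recurrent controller, even one that knows the reward.

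## 1 Introduction

Imitation Learning (IL) builds a policy from demonstrations when the reward is unavailable. Adversarial Imitation Learning (AIL) does so by matching the expert's occupancy measure (Ho and Ermon 2016). If the reward depends only on the current state and action, the imitator needs no memory.

Unobserved confounders change this. Graphical criteria identify the variables on which an imitator should condition, for one decision (Zhang, Kumor, and Bareinboim 2020) and for several (Kumor, Zhang, and Bareinboim 2021). For their discounted driving template, Ruan and Di (2022) arrive at $\{S_t,A_{t-1},S_{t-1}\}$. Tagor, Li, and Bareinboim (2026) use sliding windows to keep adjustment sets from growing with the horizon. All these methods retain whole variables. Even one previous step costs $\log(|\mathcal S||\mathcal A|)$ bits.

Two recent papers are closest to ours. Li et al. (2026) characterize the recurrent memory needed to reproduce an expert's action distributions exactly, and leave the frontier at nonzero distortion uncharacterized. Kutay, Eryilmaz, and Shroff (2026) lower-bound the loss of finite-memory controllers in POMDPs and show tightness in a tracking problem. We measure distortion by return, and give matching bounds over an entire causal template. To our knowledge, no earlier upper bound for this problem is independent of $|\mathcal S|$ and $|\mathcal A|$. An example suggests what to expect.

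**Example 1.** A car has position $S_t\in\mathbb Z_D$. The road is slippery when $J_t=1$, and then displaces the car by $Z_t$. Here $J_t\sim\mathrm{Bern}(q)$ and $Z_t\sim\mathrm{Unif}(\mathbb Z_D)$ are independent and unrecorded. An action is a pair $A_t=(A_t^1,A_t^2)\in\mathbb Z_D^2$, and
$$S_0\leftarrow Z_0,\qquad S_t\leftarrow S_{t-1}+J_tZ_t,\qquad R_t\leftarrow\mathbf 1\{J_t=0\text{ or }A_t^2=S_t-Z_t\}.$$
After a skid, the driver should steer toward the former position. The expert plays $A_0=(S_0,0)$ and $A_t=(S_t,A^1_{t-1})$, and always earns 1. An imitator with $K$ bits of memory, somewhat fewer than $\log D$, loses about $q$ per step. The transitions have entropy $h\approx q\log D$, so the loss is about $h/K$.

We prove that no instance is worse, to first order. Our contributions are as follows:

- We determine the worst-case memory of sequential causal imitation up to an additive logarithmic term (Thm. 1).
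- We construct a hashed causal imitator that attains the bound, using an adversarial procedure that needs only the expert's occupancy measure.
- We show that in any finite MDP, $K$ bits suffice to match any policy's $(\ell+1)$-step occupancy within $(1+o(1))\ell h/K$, and that this is sharp.
- We show that randomizing the learned policy is necessary, and that order $1/\varepsilon$ bits are needed even with two states.

Section 2 formulates the problem and Section 3 states the answer. Section 4 constructs the imitator, Section 5 trains it, and Section 6 treats hard instances.

## 2 Causal Imitation with Bounded Memory

**Conventions:** Logarithms have base 2. The spaces $\mathcal S,\mathcal A$ are finite and $0<\gamma<1$. We write $\langle\mu,r\rangle$ for the mean of $r$ under $\mu$, and $\mathrm{TV}(\mu,\nu)=\max_{0\le r\le1}\langle\mu-\nu,r\rangle$. Proofs are in the Appendix.

### 2.1 Preliminaries on Imitation Learning

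**Policies and returns:** A policy chooses $A_t$ from the observed history and private randomness. Let $T$ be an independent time with $P(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The normalized return is $V(\pi)=\mathbb E_\pi[R_T]$.

**Occupancy measures:** Put $X_t=(S_{t-1},A_{t-1})$, with $X_t=\bot$ for $t\le0$, and $X_t^\ell=(X_{t-\ell+1},\dots,X_t)$. Let $\mu^\ell_\pi$ be the law of $(X^\ell_T,S_T,A_T)$, and $\mu^\ell_E$ that law for the expert $\pi_E$. We omit $\ell$ when it equals 1. The 2-step and 3-step discriminators of Ruan and Di correspond to $\ell=1$ and $\ell=2$.

### 2.2 Preliminaries on the Causal Template

We use MDPUC-HD in the structural form
$$S_t\leftarrow F(X_t,U_t),\qquad R_t\leftarrow f(S_t,A_t,U_t)\in[0,1],$$
with $U_t$ i.i.d. and unobserved. The variable $U_t$ collects the confounder $U_t^{(S,R)}$ and the fresh transition noise, including that of other vehicles. The expert's skill $U_\pi$ and the noise in the light signal $U_t^L$ count as private randomness, independent of $(U_t)$. As in Ruan and Di, $U_t$ is not an input of $\pi_E$.

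Our upper bounds allow experts with unlimited memory. The experts in our lower bounds use only $(A_{t-1},S_t,U_\pi)$.

Let $p(s|x)=P(F(x,U)=s)$ and $r_f(x,s,a)=\mathbb E[f(s,a,U)\mid F(x,U)=s]$, with $r_f=0$ when $p(s|x)=0$. Ruan and Di's causal Markov property takes the following form.

**Proposition 1.** Under every policy, $S_t$ has law $p(\cdot|X_t)$ given the past, and $V(\pi)=\langle\mu_\pi,r_f\rangle$.

### 2.3 Problem Formulation

**Definition 1.** A *$K$-bit controller* has a memory $C_t\in\{1,\dots,2^K\}$ and draws $(A_t,C_{t+1})$ from a fixed kernel given $(C_t,S_t)$. It is a *hashed policy* if it is deterministic and $C_t=\phi(X_t)$ for some map $\phi$. A *$K$-bit imitator* draws a controller before time 0, independently of the environment, and then follows it.

The initial draw selects the policy's parameters and carries no information about the drive. Returns and occupancies are averaged over it. Our question is: *how large must $K$ be for a $K$-bit imitator to achieve $V(\pi)\ge V(\pi_E)-\varepsilon$?*

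## 3 Memory and Transition Entropy

The *transition entropy* of a policy is
$$h(\pi)=\mathbb E_\pi\big[-\log p(S_T|X_T)\big]=H(S_T\mid X_T).$$
Write $h_E=h(\pi_E)$. The expected log-loss of any next-state predictor on the demonstrations is an upper bound on $h_E$. If every $x$ has at most $b$ successors, then $h_E\le\log b$.

**Theorem 1 (Memory of Causal Imitation).** *Let $h\ge0$, $0<\varepsilon\le1/2$, and $\Lambda=\log((1+h)/\varepsilon)$.*

*(a) Suppose $K\ge h/\varepsilon+4\Lambda+12$. In every MDPUC-HD with $h_E\le h$, one can construct from $\mu_E$ alone a mixture $\pi$ of $K$-bit hashed policies with $|V(\pi)-V(\pi_E)|\le\varepsilon$.*

*(b) Suppose $K<h/\varepsilon-2\Lambda-5$. There is an MDPUC-HD with $h_E\le h$ and $V(\pi_E)=1$ in which every $K$-bit imitator has $V(\pi)<1-\varepsilon$.*

The imitator in (b) may know the whole model and use an arbitrary recurrent memory. In the worst case, these advantages together save only $O(\Lambda)$ bits over a hash of the previous step.

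## 4 Hashed Causal Imitator

### 4.1 Why Direct Compression Fails

One might restart the policy every $1/\varepsilon$ steps and store the transition outcomes since the restart, which takes about $h/\varepsilon$ bits. Decoding those outcomes requires the state at the restart, however, and that can cost $\log|\mathcal S|$ bits.

One might instead compress $X_t$ with $S_t$ as side information (Slepian and Wolf 1973). This costs at least $H(X_T|S_T)$, which $h_E$ does not control.

**Example 2.** Let $\mathcal S=\{0,1\}$ and $\mathcal A=\{1,\dots,D\}$. Let $U_t:\mathcal A\to\{0,1\}$ be a uniformly random function. For a set $G\subseteq\mathcal A$, put
$$S_0\leftarrow0,\qquad S_t\leftarrow U_t(A_{t-1}),\qquad R_t\leftarrow\mathbf 1\{A_t\in G,\ U_t(A_t)=S_t\}.$$
The expert always plays $U_\pi\sim\mathrm{Unif}(\mathcal A)$. Then $h_E\le1$, while $H(X_T|S_T)\ge\gamma\log D$. The demonstrations do not depend on $G$.

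**Proposition 2.** In Example 2, for every $K$-bit controller $\pi$ and $\theta\in(0,1)$, some $G$ gives
$$V(\pi_E)-V(\pi)\ge\gamma\Big(1-\frac{2^{K+1}}{\theta D}\Big)-\frac{1+\theta}2 .$$

For each $K$, this bound can be made arbitrarily close to $1/2$. A learner that maps demonstrations deterministically to one controller therefore fails, even if that controller is stochastic. The mixture in Thm. 1(a) is necessary.

### 4.2 Hashed Causal Imitator

Our imitator keeps a short list of likely pasts for each state and uses a hash to select among them. When nothing on the list matches, it acts as if the past had been the most favorable one. We construct it for a given reward and any $\ell\ge1$. Thm. 1 needs only $\ell=1$.

Let $\mathcal P$ be the set of pairs $(s,a)$ with positive expert occupancy. We consider only states occurring in $\mathcal P$. Every successor state of an element of $\mathcal P\cup\{\bot\}$ is such a state, and $\mu_E$ determines $p$ on these elements.

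A *context* is a tuple $y\in\mathcal Y=(\mathcal P\cup\{\bot\})^\ell$, and $y_0=(\bot,\dots,\bot)$. The kernel $p(s|y)$ refers to the last entry of $y$. The context $y\circ(s,a)$ drops the first entry and appends $(s,a)$.

Fix $r:\mathcal Y\times\mathcal P\to[0,1]$ and an integer $j$ with $2\le j<K/2$. Set
$$\eta=2^{-j},\qquad M=2^{K-j},\qquad\lambda=\frac{\ell}{K-2j}.$$

**Planning.** Solve the discounted Bellman equations that charge $\lambda$ for each bit of transition entropy:
$$
\begin{aligned}
Q(y,s)&=\max_{a:(s,a)\in\mathcal P}\big[r(y,s,a)+\gamma W(y\circ(s,a))\big],\\
W(y)&=\sum_sp(s|y)\big[Q(y,s)+\lambda\log p(s|y)\big].
\end{aligned}\tag{1}
$$
Let $\sigma(y,s)$ be a maximizing action and $\mathrm{next}(y,s)=y\circ(s,\sigma(y,s))$. Let the *default context* $y^*(s)$ maximize $Q(\cdot,s)$ over $\mathcal Y$.

**Shortlists.** Run an auxiliary chain from $y_0$. At $y$, it draws $s\sim p(\cdot|y)$. It then moves to $\mathrm{next}(y,s)$ with probability $1-2\eta$, moves to $\mathrm{next}(y^*(s),s)$ with probability $\eta$, and stops with probability $\eta$. Let $g(y)$ be its expected number of visits to $y$, and define
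$$w(s)=\sum_yg(y)p(s|y),\qquad\mathcal L(s)=\{y:g(y)p(s|y)>w(s)/M\}.$$
Then $\sum_yg(y)=1/\eta$ and $|\mathcal L(s)|\le M$.

**Hashing.** The memory is written before the next state is seen, so one hash must serve all shortlists. This is a coloring problem, as in zero-error coding (Witsenhausen 1976). Collisions also change which contexts the imitator visits, so we need a guarantee for every context.

With the constant 2, the following lemma is due to Ball (see Alon 2006; Girão, Kittipassorn, and Popielarz 2017). We adapt that proof to obtain an efficient algorithm.

**Lemma 1.** Let $B$ be a nonnegative $n\times n$ matrix with zero diagonal and row sums at most 1. For every $N\ge1$, some $N$-coloring $\phi$ satisfies $\sum_{z:\phi(z)=\phi(y)}B_{yz}\le4/N$ for all $y$. It can be found with one linear solve and at most $2n^2$ recolorings.

Apply it with $N=2^K$ and $B_{yz}=M^{-1}\sum_sp(s|y)\mathbf 1\{z\in\mathcal L(s)\setminus\{y\}\}$. For every $y$,
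$$\sum_sp(s|y)\,\big|\{z\in\mathcal L(s)\setminus\{y\}:\phi(z)=\phi(y)\}\big|\le4\eta.\tag2$$

**Definition 2 (Hashed Causal Imitator).** The controller $\pi_r$ starts with $Y_0=y_0$ and stores only $C_t=\phi(Y_t)$. On seeing $S_t=s$, it does the following:

1. Among the $z\in\mathcal L(s)$ with $\phi(z)=C_t$, it takes $\hat Y_t$ to maximize $g(z)p(s|z)$, breaking ties by a fixed order. If there is no such $z$, it takes $\hat Y_t=y^*(s)$.
2. It plays $A_t=\sigma(\hat Y_t,s)$ and sets $Y_{t+1}=\mathrm{next}(\hat Y_t,s)$.

The last entry of $Y_t$ is always the true $X_t$. In particular, $\pi_r$ is a hashed policy when $\ell=1$.

Call step $t$ a *miss* if nothing on the shortlist matches. Otherwise call it a *hit* if $\hat Y_t=Y_t$, and a *collision* if $\hat Y_t\ne Y_t$. The next proposition is the central estimate.

**Proposition 3.** Under $\pi_r$,
$$P(\text{miss at }T)\le\frac{h(\pi_r)+4\eta}{K-2j},\qquad P(\text{collision at }T)\le4\eta.$$

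The proof follows the weight $g(Y_t)$. Each transition lowers its logarithm by little more than the surprisal of the new state. At a miss, the imitator's context supplies at most a $1/M$ share of the weight entering that state, and the default move collects an $\eta$ share of all of it. A miss therefore gains $K-2j$ bits of log-weight, which transition entropy must pay for.

This bound involves the imitator's own entropy. The charge in Eq. (1) converts it to the expert's.

**Proposition 4.** For every $r:\mathcal Y\times\mathcal P\to[0,1]$,
$$\langle\mu^\ell_E-\mu^\ell_{\pi_r},r\rangle\le\ell\Big(\frac{h_E}{K-2j}+12\eta\Big).$$

When the reward is known, taking $\ell=1$ and $r=r_f$ gives a single deterministic hashed policy with this guarantee.

## 5 Adversarial Imitation Learning

When the reward is unknown, a discriminator supplies $r$ and Def. 2 acts as the generator. This outer loop follows the game-theoretic scheme of Syed and Schapire (2007), with the gradient updates of Zinkevich (2003). Let $d=|\mathcal Y||\mathcal P|$.

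> **Algorithm 1: Finding a $K$-bit causal imitator**
>
> **Input:** $\mu_E^\ell$, $K$, $j$. Set $r_1=0$ and $I=4^jd$.
>
> 1. For $i=1,\dots,I$:
>    - Build $\pi_i=\pi_{r_i}$ by Def. 2.
>    - Set $r_{i+1}=r_i+\eta(\mu_E^\ell-\mu^\ell_{\pi_i})$, clipped coordinatewise to $[0,1]$.
> 2. Return $\pi_i$ for a uniformly random $i$.

**Theorem 2.** *For all $\ell\ge1$ and $2\le j<K/2$, the $K$-bit imitator $\pi$ of Algorithm 1 satisfies*
$$\mathrm{TV}(\mu_E^\ell,\mu_\pi^\ell)\le\ell\Big(\frac{h_E}{K-2j}+2^{4-j}\Big).$$

The proof uses only the Markov property of the transitions, so it applies to any policy in any finite MDP. Each round solves one discounted MDP, three linear systems and one coloring problem, all of size polynomial in $d$. For Thm. 1(a), the number of rounds is polynomial in $|\mathcal S|$, $|\mathcal A|$ and $1/\varepsilon$.

## 6 Hard Instances

### 6.1 Rare Skids

A counting argument makes Example 1 precise and yields Thm. 1(b).

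**Proposition 5.** In Example 1, $h_E\le q\log(eD/q)+(1-\gamma)\log D$. Every $K$-bit imitator satisfies
$$1-V(\pi)\ge\gamma q\Big(1-\frac{2^K}D\Big),\qquad\mathrm{TV}(\mu^\ell_E,\mu^\ell_\pi)\ge\gamma^\ell\Big(1-(1-q)^\ell-\ell q\frac{2^K}D\Big).$$

**Corollary 1.** Fix $h>0$ and $\ell\ge1$. As $K\to\infty$,
$$\sup_{\text{models with }h_E\le h}\ \ \inf_{K\text{-bit imitators }\pi}\mathrm{TV}(\mu_E^\ell,\mu^\ell_\pi)=(1+o(1))\frac{\ell h}K.$$

Ruan and Di ask whether more temporal information improves imitation. In the worst case, fooling a 3-step discriminator to high accuracy takes twice as much memory as fooling a 2-step one. By Prop. 1, the 2-step occupancy already determines the return.

### 6.2 Binary States

Example 1 uses many states. The order $1/\varepsilon$ persists with two, because the previous action can carry a long history.

**Proposition 6.** For every $K$ and $\gamma$, there is an MDPUC-HD with two states and $V(\pi_E)=1$ in which every $K$-bit imitator loses at least $\gamma^{K+2}/(4(K+2))$.

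## 7 Conclusions

The π-backdoor criterion tells an imitator which variables to remember. In MDPUC-HD, the transition entropy tells it how much of them to keep: about $h/\varepsilon$ bits suffice for loss $\varepsilon$, and some instances require that many. This improves on storing the previous step when the transitions are predictable relative to the size of the spaces. The results concern finite spaces and exact occupancy measures, and they count the memory carried between steps. They do not bound the number of demonstrations or compress the policy's tables.

## Appendix

Write $\iota_t=-\log p(S_t|X_t)$. For every bounded process $(\Psi_t)$ independent of $T$,
$$\mathbb E\Psi_T-\gamma\,\mathbb E\Psi_{T+1}=(1-\gamma)\mathbb E\Psi_0.\tag3$$

### A Upper Bounds

**Proof of Prop. 1.** Condition on everything before time $t$ and on all private randomness. Then $X_t$ is fixed, $U_t$ has its prior law, and $A_t$ is a function of $S_t=F(X_t,U_t)$. Hence $S_t\sim p(\cdot|X_t)$. Conditioning further on $S_t$, the mean of $R_t$ is $r_f(X_t,S_t,A_t)$. Average over $T$. ∎

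**Proof of Lemma 1.** If $N\ge n$, use distinct colors. Otherwise let $v=\sum_{k\ge0}\mathbf 1^\top(B/2)^k$, so that $v=\mathbf 1^\top+vB/2$. Then
$$v_y\ge1,\qquad\sum_yv_y\le2n,\qquad(vB)_y\le2v_y.$$
Give each unordered pair $\{y,z\}$ the weight $v_yB_{yz}+v_zB_{zy}$. The pairs containing $y$ weigh at most $3v_y$ in total, and all pairs together weigh at most $2n$.

Start from any coloring. If $y$ violates the claim, its pairs within its own color weigh more than $4v_y/N$. Its pairs into some color weigh at most $3v_y/N$. Moving $y$ to that color lowers the total monochromatic weight by more than $1/N$. The process ends within $2nN\le2n^2$ moves. ∎

**Proof of Prop. 3.** Given the past, $S_t\sim p(\cdot|Y_t)$. A collision requires some $z\in\mathcal L(S_t)\setminus\{Y_t\}$ with $\phi(z)=\phi(Y_t)$. Eq. (2) gives the collision bound.

For misses, we use weight accounting in the spirit of the fixed-share analysis of Herbster and Warmuth (1998). The definition of the auxiliary chain gives, for all $z$ and $s$,
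$$g(\mathrm{next}(z,s))\ge(1-2\eta)g(z)p(s|z),\qquad g(\mathrm{next}(y^*(s),s))\ge\eta w(s).\tag4$$
Put $\bar g=\min(g,1)$, $y=Y_t$ and $s=S_t$.

*Hit or collision.* We have $g(\hat Y_t)p(s|\hat Y_t)\ge g(y)p(s|y)$. Indeed, if $y\in\mathcal L(s)$, then $y$ was a candidate in the maximization. If $y\notin\mathcal L(s)$, the threshold $w(s)/M$ separates the two sides. By Eq. (4),
$$\bar g(Y_{t+1})\ge(1-2\eta)\,\bar g(y)\,p(s|y).$$

*Miss.* Here $y\notin\mathcal L(s)$, since $y$ matches its own hash. Thus $w(s)\ge Mg(y)p(s|y)$. Also $\eta w(s)\le\eta\sum_zg(z)=1$. By Eq. (4),
$$\bar g(Y_{t+1})\ge\eta w(s)\ge2^{K-2j}\,\bar g(y)\,p(s|y).$$

Since $\bar g(y_0)=1$, induction shows that $\bar g(Y_t)>0$ almost surely. As $\mathcal Y$ is finite, $\Phi_t=-\log\bar g(Y_t)$ is bounded. It is nonnegative, and $\Phi_0=0$. For $\eta\le1/4$ we have $-\log(1-2\eta)\le4\eta$, so in all cases
$$\Phi_{t+1}-\Phi_t\le\iota_t+4\eta-(K-2j)\mathbf 1\{\text{miss at }t\}.\tag5$$
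By Eq. (3), $\mathbb E\Phi_T=\gamma\mathbb E\Phi_{T+1}\le\mathbb E\Phi_{T+1}$. Taking expectations in Eq. (5) at time $T$ proves the claim. ∎

**Proof of Prop. 4.** Let $p_m$ and $p_c$ be the probabilities of a miss and of a collision at time $T$.

*Step 1: $|Q(y,s)-Q(z,s)|\le\ell$ for all $y,z,s$.* We show by downward induction on $k$ that the difference is at most $\ell-k$ when $y$ and $z$ agree in their last $k$ entries. The case $k=\ell$ is trivial. For $k<\ell$, the contexts $y\circ(s,a)$ and $z\circ(s,a)$ agree in their last $k+1$ entries. They have the same transition law, so their $W$-values differ by at most $\ell-k-1$. The immediate rewards differ by at most 1, which completes the induction.

*Step 2: the expert.* The expert uses only pairs in $\mathcal P$. By Eq. (1),
$$\mathbb EW(X^\ell_t)\ge\mathbb E\big[r(X_t^\ell,S_t,A_t)-\lambda\iota_t+\gamma W(X^\ell_{t+1})\big].$$
Eq. (3) then gives
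$$(1-\gamma)W(y_0)\ge\langle\mu^\ell_E,r\rangle-\lambda h_E.\tag6$$

*Step 3: the imitator.* Under $\pi_r$,
$$\mathbb EW(Y_t)=\mathbb E[Q(Y_t,S_t)-\lambda\iota_t],\qquad Q(\hat Y_t,S_t)=r(\hat Y_t,S_t,A_t)+\gamma W(Y_{t+1}).$$
The difference $Q(Y_t,S_t)-Q(\hat Y_t,S_t)$ is zero at a hit. It is at most zero at a miss, by the choice of $y^*$. It is at most $\ell$ at a collision, by Step 1. Hence Eq. (3) gives
$$(1-\gamma)W(y_0)\le\mathbb E\,r(\hat Y_T,S_T,A_T)-\lambda h(\pi_r)+\ell p_c.\tag7$$

*Step 4: decoded and true contexts.* The context $Y_0$ is correct, and the last entry of every $Y_t$ is correct. A hit extends the correct suffix by one entry, up to length $\ell$. So $\hat Y_t=X_t^\ell$ whenever steps $\max(0,t-\ell+1),\dots,t$ are all hits. A union bound gives
$$P(\hat Y_T\ne X_T^\ell)\le\sum_{i=0}^{\ell-1}\gamma^i(p_m+p_c)\le\ell(p_m+p_c).\tag8$$

Combining Eqs. (6)–(8) and using $0\le r\le1$,
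$$\langle\mu_E^\ell-\mu^\ell_{\pi_r},r\rangle\le\lambda h_E-\lambda h(\pi_r)+\ell p_m+2\ell p_c.$$
Prop. 3 gives $\ell p_m\le\lambda(h(\pi_r)+4\eta)$ and $p_c\le4\eta$. The terms in $h(\pi_r)$ cancel, leaving at most $\lambda h_E+4\lambda\eta+8\ell\eta$. Finally, $\lambda\le\ell$. ∎

**Proof of Thm. 2.** Let $\delta_i=\mu^\ell_E-\mu^\ell_{\pi_i}$, so $\|\delta_i\|_2^2\le2$. Clipping is Euclidean projection onto $[0,1]^d$. For any $r$ in this cube,
$$\|r_{i+1}-r\|_2^2\le\|r_i-r\|_2^2+2\eta\langle\delta_i,r_i-r\rangle+2\eta^2.$$
Summing over $i$ gives
$$\langle\mu_E^\ell-\mu_\pi^\ell,r\rangle=\frac1I\sum_i\langle\delta_i,r\rangle\le\frac1I\sum_i\langle\delta_i,r_i\rangle+\frac d{2\eta I}+\eta.$$
Prop. 4 bounds each $\langle\delta_i,r_i\rangle$. Since $I=d/\eta^2$, the last two terms total $3\eta/2$. The right side is therefore at most $\ell(h_E/(K-2j)+16\eta)$. Maximize over $r$. ∎

**Proof of Thm. 1(a).** Take $\ell=1$ and $j=\lceil\log(16(1+h)/\varepsilon^2)\rceil\le2\Lambda+5$. Then $K-2j\ge h/\varepsilon+1$, and Thm. 2 gives
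$$\mathrm{TV}(\mu_E,\mu_\pi)\le\frac{h\varepsilon}{h+\varepsilon}+\frac{\varepsilon^2}{1+h}\le\frac{h\varepsilon+\varepsilon^2}{h+\varepsilon}=\varepsilon.$$
Apply Prop. 1, noting that $0\le r_f\le1$. ∎

### B Lower Bounds

**Proof of Prop. 2.** Let $G$ consist of the actions to which the controller gives probability at most $\theta$ at every memory–state pair. There are $2^{K+1}$ such pairs, so at most $2^{K+1}/\theta$ actions lie outside $G$. The expert's return is at least $\gamma|G|/D$.

Under the controller, $P(A_t=A_{t-1}\in G)\le\theta$. If $A_t=A_{t-1}\notin G$, the reward is zero. If $t=0$ or $A_t\ne A_{t-1}$, then $U_t(A_t)$ is a fair bit given the observed history and $A_t$, so the mean reward is at most $1/2$. Thus $V(\pi)\le(1+\theta)/2$. ∎

**Proof of Prop. 5.** The initial state has entropy $\log D$. Each later transition has entropy at most $H(J_t)+q\log D\le q\log(eD/q)$.

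Fix all the imitator's randomness, and let $t\ge1$. Actions do not affect states. Given $J_t=1$, the pair $(S_{t-1},S_t)$ is uniform on $\mathbb Z_D^2$. For each value of $S_t$, the imitator can output at most $2^K$ actions. Therefore
$$P(J_t=1,\ A_t^2=S_{t-1})\le q\,2^K/D.\tag9$$
Since $P(T\ge1)=\gamma$, the bound on the return follows.

For $t\ge\ell$, consider the event that $A_i^2\ne S_{i-1}$ for some $i\in\{t-\ell+1,\dots,t\}$. It is determined by $(X_t^\ell,S_t,A_t)$ and never occurs under the expert. Some $J_i$ in this range equals 1 with probability $1-(1-q)^\ell$. By Eq. (9), the event has probability at least $1-(1-q)^\ell-\ell q2^K/D$ under the imitator. Multiply by $P(T\ge\ell)=\gamma^\ell$. ∎

**Proof of Thm. 1(b).** In Example 1, take $k=\lceil\Lambda\rceil+2$, $D=2^{K+k}$ and $q=\varepsilon(1+2^{1-k})<1$. Then
$$q(1-2^K/D)=\varepsilon(1+2^{-k}-2^{1-2k})>\varepsilon.$$
Since $2^{1-k}\le\varepsilon/(2(1+h))$, we have $h/q\ge(h/\varepsilon)(1-2^{1-k})\ge h/\varepsilon-1/2$. The hypothesis on $K$ gives
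$$\log\frac{eD}q\le K+(\Lambda+3)+(\Lambda+\log e)<\frac h\varepsilon-\frac12\le\frac hq.$$
For $\gamma$ close enough to 1, Prop. 5 now gives $h_E\le h$ and a loss greater than $\varepsilon$. ∎

**Proof of Cor. 1.** For the upper bound, use Thm. 2 with $j=\lceil2\log K\rceil$. For the lower bound, use Example 1 with $D=K2^K$ and $q=h/(K+3\log K)$. Then $\log(eD/q)=K+2\log K+O(1)$, so $q\log(eD/q)<h$ for large $K$. Letting $\gamma\to1$ in Prop. 5 gives the lower bound
$$1-(1-q)^\ell-\ell q/K=(1-o(1))\,\ell h/K.\qquad∎$$

**Proof of Prop. 6.** Let $m=K+2$, $\mathcal S=\{0,1\}$ and $\mathcal A=\{0,1\}^m$. Write $\mathrm{head}(a)$ and $\mathrm{tail}(a)$ for the first and last $m-1$ bits of $a$, and take $A_{-1}=0^m$. Let $U_t:\{0,1\}^{m-1}\to\{0,1\}$ be uniformly random, and set
$$S_t\leftarrow U_t(\mathrm{tail}(A_{t-1})),\qquad R_t\leftarrow\mathbf 1\{\text{last bit of }A_t=S_t=U_t(\mathrm{head}(A_t))\}.$$
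The expert plays $A_t=(\mathrm{tail}(A_{t-1}),S_t)$ and always earns 1.

Fix the imitator's randomness. The states are independent fair bits. Say that the imitator *deviates* when it does not follow the expert's rule. A deviation either has the wrong last bit or evaluates $U_t$ at an unseen argument, so its mean reward is at most $1/2$.

If there is no deviation during $t-m+1,\dots,t$, then $A_t=(S_{t-m+1},\dots,S_t)$. The right side is uniform on $2^{K+2}$ strings, while $A_t$ can take at most $2^{K+1}$ values. So each block of $m$ steps contains a deviation with probability at least $1/2$, and loses at least $1/4$ in expectation. Summing over consecutive blocks,
$$1-V(\pi)\ge\frac{1-\gamma}4\sum_{k\ge1}\gamma^{km}\ge\frac{\gamma^m}{4m}.\qquad∎$$
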